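# Simultaneous Causal Small Area Estimation: Minimax Rates and Spectral Benchmarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Under area ignorability, the efficiency bound for area-specific treatment effects suggests that outcome noise contributes a variance of order $1/n$, where $n$ is the size of the whole survey, however many areas share it. We ask what outcome noise actually costs when all $J$ area effects are estimated together and area assignment is left unmodeled. For a Hölder smooth conditional effect, we determine the minimax average squared error for every $2\le J\le n$. The bounds match up to constants, except at two critical smoothness levels, where they differ by a squared logarithm. Joint estimation can be polynomially more accurate than every method that treats one target area at a time, even one that uses all outcomes in the survey. At low smoothness, the rate can have a plateau on which adding polynomially many areas costs nothing. The optimal estimator learns from covariates and area labels which contrasts between areas are exposed to smoothing bias, and benchmarks them against less smoothed estimates. No random effects, clustering, sparsity or eigengap is assumed.

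*Key words and phrases:* Area ignorability; Benchmarking; Causal inference; Minimax rate; Small area estimation; Survey-only covariates

## 1 Introduction

Small area estimates are usually published together, as a table or a map, so their joint accuracy matters. Mixed models improve this accuracy by postulating a distribution for area effects (Fay and Herriot, 1979). Li, Zhang and Jiang (2026) develop that approach for treatment effects with a growing number of areas. Another approach assumes *area ignorability*: given rich covariates, some observed only in the survey, the area label carries no further information about the response. Kuriwaki and Yamauchi (2021) use this condition for area means. Ito and Sugasawa (2026) extend it to treatment effects and obtain a doubly robust estimator and an efficiency bound.

The latter theory concerns one target area, keeps the number $J$ of areas fixed, and requires an accurate estimate of the area assignment probabilities. Ito and Sugasawa note that this estimate becomes problematic when $J$ is large. The related minimax literature also treats a single target (Robins et al., 2009; Hirshberg, Maleki and Zubizarreta, 2019; Zeng et al., 2023). Kramer, Kennedy and Opper (2026) allow many causal parameters, and obtain their gains from sparsity. These results leave a basic question open. Once the outcomes of all other respondents have been pooled, does it help area $j$ to know *which* other areas they live in?

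We show that it does, and determine by how much. Under overlap, the operator that maps a function of the covariates to its $J$ normalized area means has a Hilbert–Schmidt norm bounded independently of $J$. Smoothing bias can therefore be large in only a few contrasts between areas. These contrasts can be learned without outcomes, and each can be estimated directly at a cost of order $1/n$. We call the resulting procedure *spectral benchmarking* and prove that it is minimax rate optimal. For example, take a Lipschitz conditional effect, three covariates and $J=\sqrt n$. The squared error due to outcome noise is of order $n^{-1/2}$ for direct estimation, $n^{-3/5}$ for the best area-by-area method, and $n^{-5/6}$ for the best joint method.

Several ingredients have precedents. Benchmarking to prespecified aggregates is standard in small area estimation (Pfeffermann, 2013). The closest idea is that of Marienwald, Fermanian and Blanchard (2021) and Blanchard, Fermanian and Marienwald (2024), who improve estimates of many high-dimensional means by detecting their similarity before they can be estimated accurately. It is also known that the column space of a low-rank $J\times k$ matrix can be recovered from about $\sqrt{Jk}$ observations, up to logarithms (Florescu and Perkins, 2016; Cai et al., 2021). We prove a version of this principle that needs no rank condition and loses no logarithm. Our lower bounds build on the random sign perturbations of Birgé and Massart (1995) and Robins et al. (2009). To our knowledge, the joint minimax rate and its separation from the area-by-area rate are new.

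Section 2 gives the setting and the rates. Section 3 constructs the estimator, and Section 4 discusses limitations. Complete proofs are in the Supplementary Material.

## 2 Minimax Rates for Area-specific Average Treatment Effects

### 2.1 Settings and assumptions

Each unit has an area $A\in\{1,\dots,J\}$, a binary treatment $T$, an outcome $Y=Y(T)$, a sampling indicator $S$, and covariates $W=(X,Z)\in[0,1]^d$. The population law of $(X,A)$ is known. The vector $Z$ has at least one coordinate and is measured only in the survey.

We observe $n$ independent copies of $(W,A,T,Y)$ from the law given $S=1$, and $\mathbb E$ refers to this law. The design weight $\omega=\mathbb P(S=1)/\mathbb P(S=1\mid X,A)$ is known. Among respondents, let $p_W$ be the density of $W$, and let $e(W)$ and $\pi_A(j\mid W)$ be the conditional probabilities of $T=1$ and $A=j$. Write
$$
m_t(W)=\mathbb E[Y\mid W,T=t],\qquad f=m_1-m_0 .
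$$
Fix $\alpha>0$ and $\kappa\ge2$, and assume the following.

- **(A1)** (Sampling ignorability) $(Y(1),Y(0),T,Z)\perp S\mid (X,A)$.
- **(A2)** (Unconfoundedness) $(Y(1),Y(0))\perp T\mid (W,S=1)$.
- **(A3)** (Overlap) $\omega$, $p_W$ and $J\pi_A(j\mid\cdot)$ take values in $[1/\kappa,\kappa]$, and $e$ takes values in $[1/\kappa,1-1/\kappa]$.
- **(A4)** (Area ignorability) $(Y(1),Y(0),T)\perp A\mid (W,S=1)$.
- **(A5)** (Regularity) $f$ lies in the Hölder ball of order $\alpha$ and radius $\kappa$, and $\mathbb E[Y^2\mid W,T]\le\kappa$.

Assumptions (A1), (A2) and (A4) are those of Ito and Sugasawa (2026). Assumption (A3) rescales their overlap condition so that $J$ can grow, and adds density bounds. No smoothness is imposed on $\pi_A$, $p_W$ or $m_0$.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A5). To isolate the problem of borrowing across areas, we take $e$ as known in this section. Theorem 2 allows it to be estimated. The pseudo-outcome
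$$
D=\frac{TY}{e(W)}-\frac{(1-T)Y}{1-e(W)}
$$
satisfies $\mathbb E[D\mid W,A]=f(W)$. Throughout, constants in $\lesssim$ and $\asymp$ depend only on $(\alpha,d,\kappa)$.

### 2.2 Estimands and loss

Let $p_j=\mathbb E[\omega\mathbf 1\{A=j\}]$ be the population share of area $j$, and let $\hat p_j$ be the corresponding sample average. The area-specific average treatment effect and its sample version are
$$
\tau_j=\frac{\mathbb E[\omega\mathbf 1\{A=j\}f(W)]}{p_j},\qquad
\tau^S_j=\frac{\sum_i\omega_i\mathbf 1\{A_i=j\}f(W_i)}{n\hat p_j}.
$$
Thus $\tau_j^S$ is the Hájek estimate one would compute if $f$ were known. We use the loss
$$
\mathcal L(\hat\tau,\tau)=J\sum_{j=1}^J\hat p_j^{\,2}(\hat\tau_j-\tau_j)^2,
$$
where empty areas contribute zero. Since $p_j\asymp1/J$, this is a weighted average of squared errors over areas. A variance calculation gives
$$
\mathbb E\,\mathcal L(\tau^S,\tau)=\frac{JH}{n},\qquad H=\mathbb E[\omega^2\{f(W)-\tau_A\}^2].\tag{1}
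$$

The influence function derived in the proof of Theorem 2 of Ito and Sugasawa (2026) has two orthogonal parts. Under our loss, the heterogeneity part contributes exactly (1). The outcome noise part contributes $O(1/n)$, because $J\sum_j\pi_A(j\mid W)^2\le\kappa$. The actual cost of outcome noise is measured by
$$
\mathcal R(n,J)=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat\tau,\tau^S).
$$
The direct estimator, which replaces $f(W_i)$ by $D_i$ in $\tau^S_j$, shows that $\mathcal R(n,J)\lesssim J/n$.

### 2.3 Main results

Define
$$
a=\frac{\alpha}{d},\qquad N=\frac{n^2}{J},\qquad \gamma=\min\Big\{2a,\ \frac{4a}{1+4a}\Big\},
$$
and
$$
\rho=\frac1n+\frac Jn\,n^{-\frac{2a}{1+2a}}+\min\Big\{\frac Jn,\ \ n^{-\frac12-a}+N^{-\gamma}\Big\}.\tag{2}
$$

**Theorem 1.** *Let $2\le J\le n$. If $a\notin\{1/4,1/2\}$, then $\mathcal R(n,J)\asymp\rho$. If $a\in\{1/4,1/2\}$, then $\rho\lesssim\mathcal R(n,J)\lesssim\rho\log^2n$.*

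The first term in (2) is the cost of estimating the national mean. The second is the usual regression error, averaged over the respondents of one area.

The term $n^{-1/2-a}$ comes from features of $f$ that are finer than the spacing of the sample and have height $n^{-a}$. Estimating the $r$ most exposed contrasts directly costs $r/n$ and leaves a squared bias $n^{-2a}/r$. The optimal balance does not depend on $J$. Finally, $N^{-\gamma}$ is the cost of not knowing which contrasts are exposed. Here $N$ is the order of the number of pairs of respondents that involve a given area.

The theorem also determines the rate for the population effects.

**Corollary 1.** *Let $2\le J\le n$, $a\notin\{1/4,1/2\}$ and $n^{-a/(1+2a)}\le h\le1$. Then*
$$
\inf_{\hat\tau}\ \sup_{P\in\mathcal P:\,H\le h^2}\mathbb E\,\mathcal L(\hat\tau,\tau)\ \asymp\ \frac{Jh^2}{n}+\rho .
$$

On this class the averaged efficiency bound is $O(Jh^2/n+1/n)$. The corollary says that its term $1/n$ must be replaced by $\rho$.

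For comparison, call an estimator *area-wise* if $\hat\tau_j$ depends on the sample only through $\{W_i,T_i,Y_i,\mathbf 1\{A_i=j\}\}_{i=1}^n$. This class contains direct and regression-synthetic estimators. It also contains weighting and doubly robust estimators that fit $\pi_A(j\mid\cdot)$ by a separate binary regression for each area.

**Proposition 1.** *Let $2\le J\le n$. If the infimum defining $\mathcal R(n,J)$ is restricted to area-wise estimators, its order is*
$$
\frac1n+\min\Big\{\frac Jn,\ N^{-\frac{2a}{1+2a}}\Big\}.
$$

This is the unequal-sample analogue of the rate of Robins et al. (2009) with one nuisance function unrestricted, and serves only as a baseline. When $a>1/2$, area-wise estimation retains the rate $1/n$ up to $J\asymp n^{1-1/(2a)}$. Joint estimation retains it up to the larger value $J\asymp n^{1-1/(1+2a)}$.

Lower smoothness produces more regimes. For $a=1/3$ and $J\asymp n^\lambda$, the area-wise rate is $n^{-\max\{1-\lambda,\,2(2-\lambda)/5\}}$, and the joint rate is as follows.

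| Range of $\lambda$ | $\mathcal R(n,J)$ | Limiting factor |
|---|---|---|
| $[0,\ 1/6]$ | $n^{-(1-\lambda)}$ | all contrasts are estimated directly |
| $[1/6,\ 13/24]$ | $n^{-5/6}$ | estimating the exposed contrasts |
| $[13/24,\ 3/5]$ | $n^{-4(2-\lambda)/7}$ | finding the exposed contrasts |
| $[3/5,\ 1]$ | $n^{-(7/5-\lambda)}$ | estimating $f$ |

## 3 Spectral Benchmarking: Estimation and Risk Bounds

It is convenient to estimate rescaled area totals. Put
$$
V=\sqrt J\,\omega\,(\mathbf 1\{A=1\},\dots,\mathbf 1\{A=J\})^\top,\qquad
\theta=\frac1n\sum_{i=1}^nV_if(W_i).
$$
Then $\theta_j=\sqrt J\hat p_j\tau_j^S$. Given $\hat\theta$, set $\hat\tau_j=\hat\theta_j/(\sqrt J\hat p_j)$ in nonempty areas, so that $\mathcal L(\hat\tau,\tau^S)\le\|\hat\theta-\theta\|^2$.

We write $\|\cdot\|$ for the Euclidean, Lebesgue $L^2$ and operator norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Define $M:L^2\to\mathbb R^J$ by $Mu=\mathbb E[Vu(W)]$. Assumption (A3) gives
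$$
\mathbb E[VV^\top\mid W]\preceq\kappa^3I,\qquad
\|M\|_F^2=\int\|\mathbb E[V\mid W=w]\|^2p_W(w)^2\,dw\le\kappa^4.\tag{3}
$$

Assume $n\ge30$, and split the sample into five nearly equal folds with empirical means $\mathbb P_1,\dots,\mathbb P_5$. Each fold has at least $n/6$ units. At level $l\ge0$, partition $[0,1]^d$ into $k_l=2^{dl}$ dyadic cubes, and put $t_l=k_l^{-a}$. Let $E_l$ be the space of functions that are polynomials of degree less than $\alpha$ on each cube.

### 3.1 Estimation of the conditional effect

Call a dyadic cube $\Omega$ *good* if
$$
\mathbb P_2[u^2\mathbf 1_\Omega]\ge\frac1{2\kappa}\int_\Omega u^2
$$
for every polynomial $u$ of degree less than $\alpha$. If $[0,1]^d$ is not good, set $\hat f_l=0$. Otherwise, start from $[0,1]^d$ and split a cube whenever its level is below $l$ and all its children are good. On each resulting leaf, fit a polynomial of degree less than $\alpha$ to $D$ by least squares in fold 2. This defines $\hat f_l\in E_l$.

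To allow for estimated nuisance functions, write $D=f(W)+b(W)+\varepsilon$, where $\mathbb E[\varepsilon\mid W]=0$ and $\mathbb E[\varepsilon^2\mid W]\lesssim1$. The fit is linear in the responses. Hence
$$
\hat f_l-f=h_l^f+h_l^b+h_l^\varepsilon,
$$
where $h_l^f+f$, $h_l^b$ and $h_l^\varepsilon$ are the fits to $f$, $b$ and $\varepsilon$.

**Proposition 2.** *If $k_l\le n$, then for every $u\in L^2$,*
$$
\mathbb E\|h^f_l\|^2\lesssim t_l^2,\qquad \mathbb E\|h_l^b\|^2\lesssim\|b\|^2,\qquad
\mathbb E\langle h_l^\varepsilon,u\rangle^2\lesssim\frac{\|u\|^2}{n},\qquad \mathbb E\|h_l^\varepsilon\|^2\lesssim\frac{k_l}{n}.
$$

### 3.2 Estimation of the exposed contrasts

Fix a level $l$ and a tolerance $\eta>0$. We construct a subspace $U=U(l,\eta)$ of $\mathbb R^J$ without using outcomes. If $\eta>1/20$, set $U=\{0\}$. Otherwise, let $\phi$ be the vector of an orthonormal basis of $E_l$, and compute
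$$
\hat M=\mathbb P_3[V\phi(W)^\top],\qquad
\Sigma=\eta I+\frac{J}{n\eta}\hat M\hat M^\top,\qquad
R=\hat M^\top\Sigma^{-1/2}.
$$
Divide fold 4 into $q=2J+1$ equal blocks, discarding the remainder. Let $G_1,\dots,G_q$ be the block averages of $V\phi(W)^\top R$. Take a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb R^J$ with $|\mathcal N|\le9^J$, and let $\hat G$ minimize
$$
\max_{y,y'\in\mathcal N}\big|y^\top\hat Gy'-\operatorname{median}_{s\le q}\,y^\top G_sy'\big|
$$
over $J\times J$ matrices. This is a standard median-of-means device (Lugosi and Mendelson, 2019). Let $U$ be spanned by the left singular vectors of $\hat G$ whose singular values exceed $1000\kappa^2\sqrt\eta$.

**Proposition 3.** *If $\eta\ge\max\{J/n,\ (k_l/N)^{1/2},\ n^{-1/2}\}$, then for every fixed $u\in E_l$,*
$$
\mathbb E\dim U\lesssim\frac1\eta,\qquad
\mathbb E\operatorname{dist}^2(Mu,U)\lesssim\min(\eta,1)\,\|u\|^2 .
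$$

The result is informative for $k_l$ almost as large as $N$. By contrast, the covariate density of a single area can be estimated only for $k_l$ below the order $n/J$.

### 3.3 Estimation of the area effects

**Algorithm 1** (Spectral benchmarking).

1. If $n<30$ or $\rho\ge2^{-d}J/n$, use the direct estimator. Otherwise, let $l_0$ be the smallest level with $k_{l_0}\ge N\rho$, and let $l_1$ be the largest level with $k_{l_1}\le n$.
2. For $l>l_0$, compute $U_l=U(l,\eta_l)$ with
$$
\eta_l=\max\Big\{\frac Jn,\ \Big(\frac{k_l}{N}\Big)^{1/2},\ \frac{\min(k_l,n)^{1/2}}{n\,t_l}\Big\}.
$$
Only finitely many of these spaces are nonzero.
3. Let $P_{l_0}=I$. For $l>l_0$, let $P_l$ be the orthogonal projection onto $U_l+U_{l+1}+\cdots$. Put $Q_l=P_l-P_{l+1}$.
4. Compute
$$
\hat\theta^{(1)}=\sum_{l=l_0}^{l_1}Q_l\,\mathbb P_1[V\hat f_l(W)]+P_{l_1+1}\,\mathbb P_1[VD].\tag{4}
$$
5. Rotate the folds cyclically, average the five estimates with weights proportional to the sizes of their evaluation folds, and convert the result to $\hat\tau$.

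Thus the amount of smoothing depends on the contrast. More exposed contrasts use finer regression fits, and the most exposed ones are benchmarked to the direct estimate.

If $e$ is unknown, compute $\hat e,\hat m_0,\hat m_1$ from fold 5, truncated so that $|\hat m_t|\le\kappa$ and $\hat e\in[1/\kappa,1-1/\kappa]$. Everywhere, including in the direct estimator, replace $D$ by the cross-fitted doubly robust score (Chernozhukov et al., 2018)
$$
\hat m_1-\hat m_0+\frac{T(Y-\hat m_1)}{\hat e}-\frac{(1-T)(Y-\hat m_0)}{1-\hat e}.
$$
Given fold 5, its conditional mean given $(W,A)$ is $f+b$, where
$$
b=(\hat e-e)\Big\{\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\Big\}.
$$
When $e$ is known, $b=0$.

**Theorem 2.** *Under (A1)–(A5), for $2\le J\le n$ and $a\notin\{1/4,1/2\}$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal L(\hat\tau,\tau^S)\lesssim\rho+\mathbb E\|b\|^2,
$$
*where the last term is the largest over the five rotations. For $a\in\{1/4,1/2\}$, the bound holds with $\rho\log^2n$ in place of $\rho$.*

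## 4 Concluding Remarks

Area ignorability permits two kinds of borrowing. Respondents with similar covariates share a conditional effect, and areas with related covariate distributions share smoothing bias. Theorem 1 gives the accuracy attainable when both are used. The proofs apply equally to the area means of Kuriwaki and Yamauchi (2021), by taking $D=Y$.

The estimator establishes what is statistically possible and has not been evaluated numerically. It uses $\alpha$ and $\kappa$, and its median-of-means step takes time exponential in $J$. Adaptive and computationally efficient versions remain to be developed. We have also not resolved the logarithmic gap at $a=1/4$ and $a=1/2$, the optimal dependence on an unknown propensity score, or the case of very unequal area sizes.

---

# Supplementary Material

## S1 Proof of Proposition 2

Let $\Omega$ be a dyadic cube of volume $1/k$. It has an orthonormal polynomial basis bounded by $C\sqrt k$, whose population Gram matrix is at least $I/\kappa$. Products of two basis functions are bounded by $Ck$ and have variance at most $Ck$. Bernstein's inequality, applied to each of the boundedly many entries of the empirical Gram matrix, gives
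$$
\mathbb P(\Omega\text{ is not good})\le Ce^{-cn/k}.
$$
The event that the root is not good contributes $O(e^{-cn})=O(t_l^2)$ to $\mathbb E\|h_l^f\|^2$, and nothing to the other three quantities.

On a leaf $\Omega$, least squares is an orthogonal projection in the empirical norm. By goodness, the fit $\hat u$ to any function $u$ satisfies
$$
\int_\Omega\hat u^2\le2\kappa\,\mathbb P_2[u^2\mathbf 1_\Omega].\tag{S1}
$$
Taking $u=b$ and summing over leaves proves the bound for $h_l^b$.

On a leaf of level $l'$, apply (S1) to $f$ minus its Taylor polynomial, which is bounded by $Ct_{l'}$. Since the fit reproduces polynomials,
$$
\int_\Omega(h_l^f)^2\lesssim t_{l'}^2\,(|\Omega|+\mathbb P_2\mathbf 1_\Omega).
$$
Leaves of level $l$ therefore contribute $O(t_l^2)$ in total. A cube of level $l'<l$ can be a leaf only if one of its children is not good. Also $\mathbb E(\mathbb P_2\mathbf 1_\Omega)^2\lesssim|\Omega|^2$, because $k_{l'}\le n$. By the Cauchy–Schwarz inequality, the expected contribution of these leaves is at most
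$$
C\sum_{l'<l}t_{l'}^2e^{-cn/k_{l'}}\le Ct_l^2\sum_{s\ge1}2^{2\alpha s}\exp(-c2^{ds})\lesssim t_l^2 .
$$

Finally, condition on the covariates in fold 2. In an orthonormal basis of the piecewise polynomials on the leaves, the empirical Gram matrix is at least $I/(2\kappa)$. The coefficients of $h_l^\varepsilon$ thus have mean zero and covariance at most $CI/n$. There are $O(k_l)$ coefficients, which proves the last two bounds. ∎

## S2 Proof of Proposition 3

If $\eta>1/20$, the claim follows from (3). Otherwise $J\le n/20$, so $q\le n/6$ and each block has at least $n/(12q)\ge n/(36J)$ units.

Identify $E_l$ with its coefficient space, of dimension $O(k_l)$. In this proof $M$ denotes the matrix $\mathbb E[V\phi(W)^\top]$. Put $\Delta=\hat M-M$ and $G=MR$. By (3) and $p_W\le\kappa$,
$$
\mathbb E[(y^\top V)^2(u^\top\phi(W))^2]\le\kappa^4\|y\|^2\|u\|^2.\tag{S2}
$$
Summing over columns, for deterministic matrices $F$ and $F'$ we obtain
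$$
\mathbb E\|F^\top\Delta F'\|_F^2\lesssim\|F\|_F^2\|F'\|_F^2/n.\tag{S3}
$$
The definition of $\Sigma$ gives $\|\Sigma^{-1}\|\le1/\eta$ and $\|R\|^2\le n\eta/J$.

**Step 1: $Mu$ is close to $Gz$ for a short vector $z$.** Let $\|u\|=1$ and $v=(MM^\top+\eta I)^{-1}Mu$. The singular value decomposition of $M$ shows that $\|v\|^2\le1/\eta$ and $\|M^\top v\|\le1$. For $z=\Sigma^{1/2}v$,
$$
Gz=M\hat M^\top v=Mu-\eta v+M\Delta^\top v .
$$
By (S3) and the three lower bounds on $\eta$,
$$
\mathbb E\|Mu-Gz\|^2\lesssim\eta+\frac1{n\eta}\lesssim\eta,\tag{S4}
$$
$$
\mathbb E\|z\|^2=\eta\|v\|^2+\frac{J}{n\eta}\big(\|M^\top v\|^2+\mathbb E\|\Delta^\top v\|^2\big)
\lesssim1+\frac{J}{n\eta}+\frac{Jk_l}{n^2\eta^2}\lesssim1.\tag{S5}
$$

**Step 2: $G$ has few large singular values.** Write $M=M_1+M_2$, where $M_1$ retains the singular values exceeding $\sqrt\eta$. By (3), $\operatorname{rank}M_1\lesssim1/\eta$. Moreover,
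$$
\mathbb E\|M_2R\|_F^2\le\frac{\|M_2M^\top\|_F^2+\mathbb E\|M_2\Delta^\top\|_F^2}{\eta}
\lesssim\frac{\eta+J/n}{\eta}\lesssim1 .
$$
Let $r_G$ be the number of singular values of $G=M_1R+M_2R$ exceeding $\sqrt\eta$. Weyl's inequality gives $r_G\le\operatorname{rank}M_1+\|M_2R\|_F^2/\eta$. Hence $\mathbb Er_G\lesssim1/\eta$.

**Step 3: $\hat G$ is close to $G$.** Condition on fold 3, which fixes $R$, $G$ and $z$. For unit vectors $y,y'$, the variables $y^\top G_sy'$ are independent with mean $y^\top Gy'$. By (S2), their variance is at most $\kappa^4\|R\|^2\cdot36J/n\le36\kappa^4\eta$.

Let $\Lambda$ be the largest deviation of their median from $y^\top Gy'$ over $y,y'\in\mathcal N$. A median can deviate only if more than $q/2$ blocks do. Chebyshev's inequality and a union bound give, for $x\ge1$,
$$
\mathbb P(\Lambda>6\kappa^2x\sqrt\eta\mid\text{fold 3})\le81^J2^qx^{-q}\le(18/x)^q.\tag{S6}
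$$
Since $q\ge5$, it follows that $\mathbb E[\Lambda^2\mid\text{fold 3}]\lesssim\eta$. By the definition of $\hat G$, we have $|y^\top(\hat G-G)y'|\le2\Lambda$ on $\mathcal N^2$. An operator norm is at most twice this maximum over a $1/4$-net, so $\|\hat G-G\|\le4\Lambda$.

Take $x=36$ in (S6). With conditional probability at least $1-2^{-q}$, we have $\|\hat G-G\|\le864\kappa^2\sqrt\eta$, and then $\dim U\le r_G$. Therefore
$$
\mathbb E\dim U\le\mathbb Er_G+J2^{-q}\lesssim1/\eta .
$$
Finally,
$$
\operatorname{dist}(Mu,U)\le\|Mu-Gz\|+(1000\kappa^2\sqrt\eta+4\Lambda)\|z\| .
$$
Square this inequality, take expectations first given fold 3, and apply (S4) and (S5). ∎

## S3 Proof of Theorem 2

By convexity it suffices to bound the error of $\hat\theta^{(1)}$ for $\theta^{(1)}=\mathbb P_1[Vf(W)]$. We condition on fold 5 throughout, so that $b$ is fixed. By (3), the direct estimator has risk $O(J/n+\|b\|^2)$. This settles the first case of the algorithm.

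In the remaining case $\rho<2^{-d}J/n$, so the minimum in (2) equals its second argument. Consequently,
$$
\max\{n/J,\ n^{1/(1+2a)},\ N^{1-\gamma}\}\le k_{l_0}\le2^dN\rho<n.\tag{S7}
$$
In particular $l_0\le l_1$. Also $\eta_l\ge n^{-1/2}$ for $l>l_0$, so Proposition 3 applies.

Put $h_l=\hat f_l-f$. The projections $Q_{l_0},\dots,Q_{l_1},P_{l_1+1}$ are mutually orthogonal, sum to $I$, and are independent of the $h_l$. Given folds 2–4, the error $\hat\theta^{(1)}-\theta^{(1)}$ is an average of independent copies of
$$
\sum_{l=l_0}^{l_1}Q_lVh_l(W)+P_{l_1+1}V\{D-f(W)\}.
$$
We bound its conditional variance and its conditional mean. Write $\sigma_l=t_l\min(k_l,n)^{1/2}/n$.

**Variance.** By orthogonality and (3), the trace of the conditional variance of the average is at most
$$
\frac Cn\Big\{\sum_{l=l_0}^{l_1}\operatorname{rank}(Q_l)\|h_l\|^2+\operatorname{rank}P_{l_1+1}\Big\}.
$$
Proposition 2 and (S7) give $\mathbb E\|h_l\|^2\lesssim k_l/n+\|b\|^2$. The ranks sum to $J\le n$. For $l>l_0$ we also have $\operatorname{rank}Q_l\le\operatorname{rank}P_l\le\sum_{l'\ge l}\dim U_{l'}$. Exchanging the sums and using the geometric growth of $k_l$, the expectation of the display is at most a constant times
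$$
\|b\|^2+\frac{k_{l_0}}N+\sum_{l>l_0}\frac{\min(k_l,n)}{n^2}\,\mathbb E\dim U_l
\ \lesssim\ \|b\|^2+\rho+\sum_{l>l_0}\sigma_l.\tag{S8}
$$

**Mean.** The conditional mean is $\sum_lQ_lMh_l+P_{l_1+1}Mb$. The last term has norm $O(\|b\|)$. Apply Proposition 2 to each row of $Q_lM$. By orthogonality and (3),
$$
\mathbb E\Big\|\sum_lQ_lM(h_l^b+h_l^\varepsilon)\Big\|^2
\lesssim\Big(\|b\|^2+\frac1n\Big)\mathbb E\sum_l\|Q_lM\|_F^2\lesssim\|b\|^2+\frac1n.\tag{S9}
$$

It remains to treat $h_l^f$. Let $\Pi_l$ be the $L^2$ projection onto $E_l$, and let $f_l=(\Pi_l-\Pi_{l-1})f$. Then $f_l\in E_l$ and $\|f_l\|\lesssim t_l$. Since $h_l^f+f\in E_l$, we have $h_l^f=\Pi_{l+1}h_l^f-\sum_{l'\ge l+2}f_{l'}$. Hence
$$
\sum_{l=l_0}^{l_1}Q_lMh_l^f
=\sum_{l=l_0}^{l_1}Q_lM\Pi_{l+1}h_l^f-\sum_{l'\ge l_0+2}\big(I-P_{\min(l'-1,\,l_1+1)}\big)Mf_{l'} .
$$
The projection $Q_l$ annihilates $U_{l+1}$, and the projection in the second sum annihilates $U_{l'}$. The functions $\Pi_{l+1}h_l^f$ are independent of folds 3 and 4. Propositions 2 and 3 and Minkowski's inequality therefore yield
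$$
\Big(\mathbb E\Big\|\sum_lQ_lMh_l^f\Big\|^2\Big)^{1/2}
\lesssim\sum_{l>l_0}t_l\min(\eta_l,1)^{1/2}\le S_1+S_2+S_3,\tag{S10}
$$
where
$$
S_1=\sum_{l>l_0}t_l(J/n)^{1/2},\qquad
S_2=\sum_{l>l_0}t_l\min\{1,(k_l/N)^{1/4}\},\qquad
S_3=\sum_{l>l_0}\sigma_l^{1/2}.
$$

**Summation.** By (S7), $S_1^2\lesssim(J/n)n^{-2a/(1+2a)}$.

If $a<1/4$, the terms of $S_2$ increase geometrically until $k_l\asymp N$ and then decrease geometrically, so $S_2^2\lesssim N^{-2a}$. If $a>1/4$, they decrease throughout, and (S7) gives $S_2^2\lesssim k_{l_0}^{1/2-2a}N^{-1/2}\le N^{-4a/(1+4a)}$. In both cases $S_2^2\lesssim N^{-\gamma}$.

The terms of $S_3$ peak at $k_l\asymp n$ if $a<1/2$, and decrease throughout if $a>1/2$. Thus $\sum_l\sigma_l\le S_3^2\lesssim n^{-1/2-a}+n^{-1}$.

When $a=1/4$ or $a=1/2$, the corresponding sum has $O(\log n)$ equal terms before it decays. Its square then gains a factor $\log^2n$. Combining (S8)–(S10) completes the proof. ∎

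## S4 Proof of Theorem 1

The upper bound follows from Theorem 2 with $b=0$. For the lower bound, any estimator $\hat\tau$ defines $\hat\theta_j=\sqrt J\hat p_j\hat\tau_j$ with $\mathcal L(\hat\tau,\tau^S)=\|\hat\theta-\theta\|^2$. It suffices to bound the minimax risk for $\theta$ below by a constant times each of
$$
\frac1n,\qquad \frac Jn\,n^{-\frac{2a}{1+2a}},\qquad
\min\Big\{\frac Jn,N^{-\gamma}\Big\},\qquad \min\Big\{\frac Jn,n^{-\frac12-a}\Big\}.
$$

### S4.1 Information about a random sign

A *random sign* is uniform on $\{-1,1\}$. Write $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, which is subadditive over products. For two laws on $\{-1,1\}$ with means in $[-1/2,1/2]$, it is at most a constant times the squared difference of the means. If an observation $O$ has density $p_s$ given a random sign $s$, then
$$
\mathbb E[\mathbb E(s\mid O)^2]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le d_H^2(p_+,p_-).\tag{S11}
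$$

**Lemma S1.** *Let $s,\xi_1,\dots,\xi_k$ be independent random signs. Given these signs, let $O_1,O_1',\dots,O_k,O_k'$ be independent. Suppose that the law of $O_\nu$ depends only on $s\xi_\nu$, and the law of $O'_\nu$ only on $\xi_\nu$. Let $d_\nu$ and $d'_\nu$ be the squared Hellinger distances between the two possible laws of $O_\nu$ and of $O'_\nu$, respectively. Then*
$$
\mathbb E[\mathbb E(s\mid O,O')^2]\le2\sum_\nu d_\nu d'_\nu .
$$

*Proof.* Write the two pairs of densities as $\bar p(1\pm u)$ and $\bar p'(1\pm u')$. By (S11), $\int u^2\bar p\le d_\nu$ and $\int u'^2\bar p'\le d_\nu'$. Given $s$, the pairs $(O_\nu,O'_\nu)$ are independent. Averaging over $\xi_\nu$ shows that the $\nu$th pair has density $\bar p\bar p'(1+suu')$. The squared Hellinger distance between $s=1$ and $s=-1$ for this pair is
$$
\int\big\{2-2\sqrt{1-u^2u'^2}\big\}\bar p\bar p'\le2d_\nu d'_\nu .
$$
Now use subadditivity and (S11). ∎

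### S4.2 A submodel

Let $S$ be independent of everything else, so that $\omega=1$. Let $W$ be uniform, and let $T$ be an independent fair coin. Put $Y(1)=-Y(0)=D/2$, where $D\in\{-1,1\}$ has conditional mean $f(W)$ and $D\perp A\mid W$. This $D$ equals the pseudo-outcome, and $T$ is ancillary.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, such that $|\psi|\le1$ and its integral over the last coordinate vanishes identically. That coordinate belongs to $Z$. Put $c_\psi=\int\psi^2$.

Given $K\ge1$, let $k$ be the smallest $k_l\ge K$. Let $\psi_1,\dots,\psi_k$ be the copies of $\psi$ dilated and translated to the $k$ dyadic cubes, so that $\int\psi_\nu^2=c_\psi/k$. Let $n_\nu$ be the number of respondents in cube $\nu$.

Below, $c$ is a sufficiently small constant. If $|\mu_\nu|\le t\le cK^{-a}$, then $f=\sum_\nu\mu_\nu\psi_\nu$ satisfies (A5) and $|f|\le1/2$.

### S4.3 The first two terms

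Let $A$ be uniform and independent of $(W,D)$.

First take $f\equiv cs/\sqrt n$ for a random sign $s$. Then $J^{-1/2}\sum_j\theta_j=cs/\sqrt n$. By (S11), the expected posterior variance of $s$ is at least $1-Cc^2$. The Bayes risk is therefore at least a constant times $1/n$.

Next take $K=n^{1/(1+2a)}$, $t=cK^{-a}$ and $\mu_\nu=t\xi_\nu$, with independent random signs $\xi_\nu$. The signs remain independent given the data, so the Bayes risk is
$$
\frac{t^2}{n^2}\sum_\nu\mathbb E\Big[\Big\|\sum_iV_i\psi_\nu(W_i)\Big\|^2\operatorname{Var}(\xi_\nu\mid\text{data})\Big].
$$
The posterior variance does not depend on the area labels. Averaged over these labels, the squared norm is at least $(J-1)\sum_i\psi_\nu(W_i)^2$, because $\operatorname{tr}\operatorname{Var}(V)=J-1$. Given the covariates, the posterior variance has mean at least $1-Ct^2n_\nu$, by (S11). The Bayes risk is thus at least
$$
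\frac{(J-1)t^2c_\psi}{n}\{1-Ct^2(1+n/k)\}\gtrsim\frac Jn\,n^{-\frac{2a}{1+2a}}.
$$

### S4.4 Reduction to group contrasts

Let $1\le r\le J/2$. Form $r$ disjoint groups of $2\lfloor J/(2r)\rfloor$ areas. In each group, give half of the areas the sign $B(j)=1$ and the others $B(j)=-1$. For $0<\beta\le1/2$ and signs $\xi_{g\nu}$, set
$$
\pi_A(j\mid w)=\frac1J\Big\{1+\beta B(j)\sum_\nu\xi_{g\nu}\psi_\nu(w)\Big\}\qquad\text{for }j\text{ in group }g.\tag{S12}
$$
Any remaining area has probability $1/J$. Then (A3) holds. The pair $(X,A)$ is uniform for every choice of signs, so its known law carries no information.

Let $\Gamma_i$ be the group of respondent $i$, and put $B_i=B(A_i)$. Whatever the signs, $\Gamma_i$ is independent of $W_i$, and each group has the same probability $p\in[1/(2r),1/r]$. Given $(\Gamma_i,B_i)$, the exact area is ancillary. If $n_{g\nu}$ counts the respondents of group $g$ in cube $\nu$, then
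$$
\sum_\nu\mathbb E[n_{g\nu}n_\nu]\le np\Big(1+\frac nk\Big),\qquad
\sum_\nu\mathbb E[n_{g\nu}(n_\nu-n_{g\nu})]\le np\,\frac nk.\tag{S13}
$$

Define
$$
\Theta_g=\frac1{np}\sum_i\mathbf 1\{\Gamma_i=g\}B_if(W_i).
$$
Given the parameters, $\Theta_g$ has mean $\beta c_\psi k^{-1}\sum_\nu\xi_{g\nu}\mu_\nu$ and variance at most $t^2/(np)$. The numbers $\sqrt p\,\Theta_g$ are the coordinates of $\theta$ along $r$ orthonormal vectors. Defining $\hat\Theta_g$ from $\hat\theta$ in the same way, we have
$$
\|\hat\theta-\theta\|^2\ge\frac1{2r}\sum_g(\hat\Theta_g-\Theta_g)^2 .
$$

Our priors involve independent random signs $s_1,\dots,s_r$. Let $\mathcal G_g$ be a $\sigma$-field for which $\hat\Theta_g$ is measurable, and put
$$
\delta=\mathbb E[s_g\Theta_g],\qquad \epsilon^2=\mathbb E[\mathbb E(s_g\mid\mathcal G_g)^2].
$$
By symmetry, these will not depend on $g$. With $\|\cdot\|_2$ the root mean square,
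$$
\delta\le\|\Theta_g-\hat\Theta_g\|_2+\epsilon\|\hat\Theta_g\|_2\le2\|\Theta_g-\hat\Theta_g\|_2+\epsilon\|\Theta_g\|_2 .
$$
Hence
$$
\epsilon^2\,\mathbb E\Theta_g^2\le\delta^2/4\quad\Longrightarrow\quad \mathbb E\|\hat\theta-\theta\|^2\ge\delta^2/32.\tag{S14}
$$

### S4.5 The third term: one contrast that is hard to find

Take $r=\lfloor J/2\rfloor$, so that the groups are pairs and $np=2m$, where $m=n/J$. With further independent random signs $\xi_\nu$, set
$$
\xi_{g\nu}=s_g\xi_\nu,\qquad\mu_\nu=t\xi_\nu .
$$
Then $\delta=c_\psi\beta t$ and $\mathbb E\Theta_g^2\lesssim\delta^2\{1+1/(m\beta^2)\}$.

Let $\mathcal G_g$ be generated by the data and the signs $s_{g'}$ with $g'\ne g$. Condition on these signs and on all $(W_i,\Gamma_i)$, which are independent of $(s_g,\xi)$. Apply Lemma S1 with the following observations:

- $O_\nu$ consists of the $B_i$ of group $g$ in cube $\nu$.
- $O'_\nu$ consists of all $D_i$ in cube $\nu$, together with the $B_i$ of the other groups in that cube.

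Then $d_\nu\lesssim\beta^2n_{g\nu}$ and $d_\nu'\lesssim t^2n_\nu+\beta^2(n_\nu-n_{g\nu})$. By (S13),
$$
\frac{\epsilon^2\,\mathbb E\Theta_g^2}{\delta^2}\lesssim(1+m\beta^2)\Big\{t^2\Big(1+\frac nk\Big)+\beta^2\frac nk\Big\}.\tag{S15}
$$

*Case $a<1/4$.* Choose $K=N$, $\beta=c$ and $t=c\min(N^{-a},m^{-1/2})$. Since $n/k\le1/m\le1$, the right side of (S15) is $O(c^2)$. Then (S14) gives a lower bound of order $\min(N^{-2a},J/n)$.

*Case $a\ge1/4$.* Put $K=N^{1/(1+4a)}$, so that $K\le n$ and $N^{-\gamma}=K/N$. If $K<n^{1/(1+2a)}$, then $N^{-\gamma}\le(J/n)n^{-2a/(1+2a)}$, and Section S4.3 suffices. Otherwise choose $\beta=t=cK^{-a}$. Since $mn=N$, the right side of (S15) is at most
$$
Cc^2\,(nK^{-1-2a}+NK^{-1-4a})\le2Cc^2 .
$$
Now (S14) gives a lower bound of order $K^{-4a}=N^{-\gamma}$.

### S4.6 The fourth term: many exposed contrasts

If $a\ge1/2$, this term is at most $1/n$. Suppose $a<1/2$, and take
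$$
r=\min\{\lfloor J/2\rfloor,\lfloor n^{1/2-a}\rfloor\},\qquad K=n,\qquad\beta=\tfrac12,\qquad t=\frac{cr}{\sqrt n}\le cn^{-a}.
$$
Let all the $\xi_{g\nu}$ and $s_g$ be independent random signs, and set
$$
\mu_\nu=t\sin\Big(r^{-1/2}\sum_{g=1}^rs_g\xi_{g\nu}\Big).
$$
The addition formula for the sine gives
$$
\delta=\beta c_\psi t\,\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\asymp t/\sqrt r .
$$
Given $s_1,\dots,s_r$, the variables $\xi_{g\nu}\mu_\nu$ are independent over $\nu$, bounded by $t$, and have mean $s_g\delta/(\beta c_\psi)$. Since $r^2\le n\le k$,
$$
\mathbb E\Theta_g^2\lesssim\delta^2+\frac{t^2}{k}+\frac{t^2r}{n}\lesssim\delta^2 .
$$

Let $\mathcal G_g$ be generated by the data and all $s_{g'}$ and $\xi_{g'\nu}$ with $g'\ne g$. Condition on these signs and on all $(W_i,\Gamma_i)$. The $B_i$ outside group $g$ are then ancillary. Apply Lemma S1 with the following observations:

- $O_\nu$ consists of the $D_i$ in cube $\nu$, whose law depends only on $s_g\xi_{g\nu}$.
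- $O'_\nu$ consists of the $B_i$ of group $g$ in that cube, whose law depends only on $\xi_{g\nu}$.

Because the sine is Lipschitz, $d_\nu\lesssim n_\nu t^2/r$. Also $d'_\nu\lesssim n_{g\nu}$. By (S13), $\epsilon^2\lesssim t^2n/r^2=c^2$. For small $c$, (S14) gives a lower bound of order
$$
\frac{t^2}{r}\asymp\frac rn\asymp\min\Big\{\frac Jn,\ n^{-\frac12-a}\Big\}.
$$
This completes the proof of Theorem 1. ∎

## S5 Proof of Corollary 1

Let $\mathcal R_h$ denote the minimax risk in the corollary. The upper bound follows from (1), Theorem 2 and the triangle inequality for $(\mathbb E\mathcal L)^{1/2}$.

Every law used in Section S4 has $\omega=1$ and $\sup|f|\le n^{-a/(1+2a)}$, and hence $H\le h^2$. The same triangle inequality therefore gives
$$
\rho\lesssim\mathcal R_h+Jh^2/n .
$$
It remains to show that $\mathcal R_h\gtrsim Jh^2/n$.

Use (S12) with $r=\lfloor J/2\rfloor$, $k=1$, $\xi_{g1}=s_g$ and $\beta=c(J/n)^{1/2}$, and take the fixed function $f=ch\psi$. Then $H\le h^2$. For $j$ in pair $g$, we have $\tau_j=B(j)s_g\delta$, where $\delta=c\,c_\psi h\beta$.

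Let $n_g\sim\mathrm{Bin}(n,2/J)$ be the sample size of pair $g$. Its two values of $\hat p_j^{\,2}$ sum to at least $n_g^2/(2n^2)$. Given all $(W_i,\Gamma_i)$, the posterior variance of $s_g$ has mean at least $1-C\beta^2n_g$, by (S11). The Bayes risk is therefore at least
$$
\frac{J\delta^2}{2n^2}\sum_g\mathbb E[n_g^2(1-C\beta^2n_g)] .
$$
Since $n/J\ge1$, we have $\mathbb En_g^2\ge4(n/J)^2$ and $\mathbb En_g^3\lesssim(n/J)^3$. For small $c$, the display is at least a constant times $\delta^2\asymp Jh^2/n$. ∎

## S6 Proof of Proposition 1

Put $K=N^{1/(1+2a)}$. Then $N^{-2a/(1+2a)}\le J/n$ if and only if $K\le n$.

For the upper bound, use the direct estimator if $K>n$ or $n<30$. Otherwise take a level with $k_l\asymp K$ and $k_l\le n$, and use $\mathbb P_1[V\hat f_l(W)]$, averaged over rotations. Both estimators are area-wise. By (3) and Proposition 2, the risk of the second is at most a constant times
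$$
t_l^2+\frac1n+\frac Jn\Big(t_l^2+\frac{k_l}n\Big)\lesssim\frac1n+N^{-\frac{2a}{1+2a}} .
$$

The lower bound $1/n$ was proved in Section S4.3. For the other term, use the prior of Section S4.5. For an area-wise estimator, $\hat\Theta_g$ does not depend on the $B_i$ outside pair $g$. We may therefore remove them from $\mathcal G_g$ and from $O'_\nu$, which deletes the term $\beta^2n/k$ from (S15).

Choose $\beta=1/2$ and $t=c\min(K^{-a},m^{-1/2})$. The right side of (S15) is then at most $Cc^2(1+NK^{-1-2a})=2Cc^2$. For small $c$, (S14) gives a lower bound of order $\min\{N^{-2a/(1+2a)},J/n\}$. ∎
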